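# ON A COUNTING PROOF OF THE INERTIA CONDITIONS FOR THE EQUALITY QUADRATIC PROGRAMMING PROBLEM

Claude

*Autonomous unpublished manuscript*

We give a short proof of Gould's conditions for the existence and uniqueness of a minimizer of an equality quadratic program whose constraint matrix has full row rank. The Hessian may be indefinite or singular. The numbers of positive, negative and zero eigenvalues of the Kuhn–Tucker matrix each satisfy an evident upper bound. The three bounds add up to the order of the matrix, so all are attained. This count replaces the usual reduction by congruence. The range-space conditions follow after one block elimination.

*Key words:* Equality Quadratic Program, Kuhn–Tucker Matrix, Inertia, Existence and Uniqueness of Solutions.

## 1. Introduction

A basic subproblem of nonlinear programming is

$$\text{EQP:}\quad \text{minimize}\quad f(p)=\tfrac12p^{\mathrm T}Hp+g^{\mathrm T}p,\quad p\in\mathbb R^n,\quad\text{subject to}\quad Ap=-d.$$

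Here $H$ is a real symmetric $n\times n$ matrix and $A$ is a real $t\times n$ matrix. Except in one remark in Section 4, $A$ has rank $t$. A local minimizer is called *strong* if it is strict and *weak* otherwise.

Each of the three standard approaches to EQP works with its own symmetric matrices.

(i) Null-space methods use $S=Z^{\mathrm T}HZ$, where the $n-t$ columns of $Z$ are any basis of the null space of $A$.

(ii) Lagrangian methods use the Kuhn–Tucker matrix $K$ of the system

$$K\begin{pmatrix}p\\-\lambda\end{pmatrix}=-\begin{pmatrix}g\\d\end{pmatrix},\qquad K=\begin{pmatrix}H&A^{\mathrm T}\\A&0\end{pmatrix}.\tag{1.1}$$

(iii) Range-space methods use $H$ and $AH^{-1}A^{\mathrm T}$, or substitutes for them when $H$ is singular.

The *inertia* $\operatorname{In}(M)=(m_+,m_-,m_0)$ of a symmetric matrix $M$ lists its numbers of positive, negative and zero eigenvalues. The classical tests for a constrained minimum involve signs of minors (Mann, 1943; Debreu, 1952). Gould (1985) showed that the minimizers of EQP can be classified by the inertia of the matrices in (ii) or (iii), which symmetric factorizations reveal. His results rest on the identity

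$$\operatorname{In}(K)=\operatorname{In}(S)+(t,t,0).\tag{1.2}$$

Several proofs of (1.2) are known. Gould's, which uses arguments he credits to Dax and Kaufman, constructs a congruence taking $K$ to a block form with known eigenvalues. Schur complements are used by Chabrillac and Crouzeix (1984); see also Jongen et al. (1987). Han and Fujiwara (1985) and Maddocks (1988) place such results in a general theory of quadratic forms restricted to subspaces. For one constraint and a nondegenerate stationary point, Frauenfelder and Weber (2022, Lemma 2.6) argue by continuous deformation.

Our purpose is to show that (1.2) needs none of these constructions. With $\operatorname{In}(K)=(k_+,k_-,k_0)$ and $\operatorname{In}(S)=(s_+,s_-,s_0)$, it is enough to observe that

$$k_+\le s_++t,\qquad k_-\le s_-+t,\qquad k_0\le s_0,\tag{1.3}$$

because the left sides and the right sides both add up to $n+t$.

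The ingredients are classical. The first two inequalities are a form of Cauchy interlacing (Horn and Johnson, 2013, Sections 4.2–4.3). The third comes from the usual test for the nonsingularity of $K$ (Nocedal and Wright, 2006, Lemma 16.1; Talamucci, 2026, Proposition 1). Comparing dimensions in this way is familiar from proofs of Sylvester's law of inertia. Our contribution is the observation that these easy bounds already prove the whole identity. We have not seen this argument in print, although one so elementary may have been noticed before.

Section 2 states the theorems. Section 3 proves them from the spectral theorem and elementary linear algebra alone. Section 4 compares the proof with the shortest earlier one that we know.

## 2. The main theorems

The three results below are those of Gould (1985), and keep his numbering.

**Theorem 2.1.** *Let $A$ have full row rank. Then $k_-\ge t$, and*

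(i) *EQP has a strong minimizer if and only if $k_-=t$ and $k_0=0$;*

(ii) *EQP has weak minimizers if and only if $k_-=t$, $k_0>0$ and (1.1) is consistent;*

(iii) *in the remaining cases, namely $k_->t$ or (1.1) inconsistent, EQP has no minimizer.*

*Every local minimizer is global, and in case (i) it is unique.*

For the range-space conditions, partition

$$H=\begin{pmatrix}H_1&H_2^{\mathrm T}\\H_2&H_3\end{pmatrix},\qquad A=(A_1\ \ A_2),\qquad g=\begin{pmatrix}g_1\\g_2\end{pmatrix},$$

where $H_1$ is $r\times r$ and nonsingular, $A_1$ has $r$ columns and $g_1$ has $r$ entries. Gould orders the variables so that $r=\operatorname{rank}H$, but any nonsingular leading block will do. Put

$$C=\begin{pmatrix}H_2\\A_1\end{pmatrix},\quad E=\begin{pmatrix}H_3&A_2^{\mathrm T}\\A_2&0\end{pmatrix},\quad G=CH_1^{-1}C^{\mathrm T}-E,\quad c=\begin{pmatrix}g_2\\d\end{pmatrix}.$$

Write $\operatorname{In}(H_1)=(h_+,h_-,0)$ and $\operatorname{In}(G)=(\gamma_+,\gamma_-,\gamma_0)$, and consider the system

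$$Gz=CH_1^{-1}g_1-c.\tag{2.1}$$

**Theorem 2.2.** *Let $A$ have full row rank and let $H_1$ be nonsingular. Then*

(i) *EQP has a strong minimizer if and only if $h_++\gamma_-=n$;*

(ii) *EQP has weak minimizers if and only if $\gamma_0>0$, $h_++\gamma_-+\gamma_0=n$ and (2.1) is consistent;*

(iii) *in the remaining cases, namely $h_++\gamma_-+\gamma_0<n$ or (2.1) inconsistent, EQP has no minimizer.*

If $H$ is nonsingular we may take $r=n$, so that $h_+=n-h_-$. This gives

**Corollary 2.3.** *Let $A$ have full row rank, let $H$ be nonsingular with $h_-$ negative eigenvalues, and let $G=AH^{-1}A^{\mathrm T}$. Then*

(i) *EQP has a strong minimizer if and only if $\gamma_-=h_-$;*

(ii) *EQP has weak minimizers if and only if $\gamma_0>0$, $\gamma_-+\gamma_0=h_-$ and $G\lambda=AH^{-1}g-d$ is consistent;*

(iii) *in the remaining cases, namely $\gamma_-+\gamma_0<h_-$ or that system inconsistent, EQP has no minimizer.*

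## 3. Proofs of Theorems 2.1 and 2.2

We write $(p,y)$ for the column vector with blocks $p$ and $y$. An empty matrix has inertia $(0,0,0)$. The first lemma is the standard variational description of inertia.

**Lemma 3.1.** *For a real symmetric matrix $M$, the least codimension of a subspace on which $x^{\mathrm T}Mx\le0$ is $m_+$. The least codimension of one on which $x^{\mathrm T}Mx\ge0$ is $m_-$.*

**Proof.** The eigenvectors with nonpositive eigenvalues span a subspace of codimension $m_+$ on which $x^{\mathrm T}Mx\le0$. Any subspace of smaller codimension contains a nonzero vector $x$ in the span of the eigenvectors with positive eigenvalues, and then $x^{\mathrm T}Mx>0$. For $m_-$, replace $M$ by $-M$. □

**Lemma 3.2.** $\operatorname{In}(K)=\operatorname{In}(S)+(t,t,0)$.

**Proof.** The vectors $w=(Zu,y)$ form a subspace of codimension $t$ in $\mathbb R^{n+t}$. On it, since $AZ=0$,

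$$w^{\mathrm T}Kw=u^{\mathrm T}Su.\tag{3.1}$$

By Lemma 3.1, confining $u$ to a suitable subspace of codimension $s_+$ makes this nonpositive. Hence, by the same lemma, $k_+\le s_++t$. Likewise $k_-\le s_-+t$.

If $Kw=0$, then $w=(Zu,y)$ with $HZu+A^{\mathrm T}y=0$. Multiplying by $Z^{\mathrm T}$ gives $Su=0$, and $u$ determines $y$ because $A^{\mathrm T}$ is injective. Hence $k_0\le s_0$.

The left sides of these three inequalities add up to $n+t$, and the right sides to $(n-t)+2t$. So all three are equalities. □

**Proof of Theorem 2.1.** If $p$ is feasible, the feasible points are the vectors $p+Zu$, and

$$f(p+Zu)-f(p)=u^{\mathrm T}Z^{\mathrm T}(Hp+g)+\tfrac12u^{\mathrm T}Su.$$

If this is nonnegative for all small $u$, then scaling $u$ by small factors of both signs shows that $Z^{\mathrm T}(Hp+g)=0$ and $s_-=0$. Conversely, these two conditions make it nonnegative for all $u$. They therefore characterize both local and global minimizers.

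The first condition says that $Hp+g=A^{\mathrm T}\lambda$ for some $\lambda$, which is necessarily unique. Together with feasibility, this is (1.1). Since $k_-=t+s_-$ by Lemma 3.2, we have $k_-\ge t$, and the second condition says that $k_-=t$.

Thus there is no minimizer if $k_->t$. If $k_-=t$, the minimizers correspond one to one to the solutions of (1.1). For $k_0=0$ there is exactly one, and it is strong. For $k_0>0$ there are none if (1.1) is inconsistent. Otherwise they form an affine set of dimension $k_0$, so all are weak. □

Theorem 2.1 is now proved. To obtain Theorem 2.2 we translate it by the inertia formula of Haynsworth (1968), which the same count supplies.

**Lemma 3.3.** *We have $(k_+,k_-,k_0)=(h_++\gamma_-,\ h_-+\gamma_+,\ \gamma_0)$. Moreover, (1.1) is consistent if and only if (2.1) is.*

**Proof.** Write $w=(p_1,z)$ with $p_1\in\mathbb R^r$, and put $x=p_1+H_1^{-1}C^{\mathrm T}z$. Then $(x,z)$ are linear coordinates for $w$. Since $K=\begin{pmatrix}H_1&C^{\mathrm T}\\C&E\end{pmatrix}$,

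$$w^{\mathrm T}Kw=x^{\mathrm T}H_1x-z^{\mathrm T}Gz,\qquad Kw=(H_1x,\ Cx-Gz).$$

The first formula and Lemma 3.1 give $k_+\le h_++\gamma_-$ and $k_-\le h_-+\gamma_+$. The second gives $k_0=\gamma_0$. Both sides again total $n+t$, so equality holds throughout.

By the second formula, (1.1) reads $x=-H_1^{-1}g_1$ and $G(-z)=CH_1^{-1}g_1-c$. These equations are solvable exactly when (2.1) is. □

**Proof of Theorem 2.2.** Since $k_++k_-+k_0=n+t$ and $k_-\ge t$, the condition "$k_-=t$ and $k_0=0$" is equivalent to $k_+=n$. The conditions $k_-=t$ and $k_->t$ are equivalent to $k_++k_0=n$ and $k_++k_0<n$ respectively. Now substitute Lemma 3.3 into Theorem 2.1. □

## 4. Remarks

The shortest earlier proof of (1.2) that we know is Gould's congruence with the orthogonal factorization removed. One chooses $Y$ with $AY=I$, writes $p=Yv+Zu$, and expands

$$w^{\mathrm T}Kw=u^{\mathrm T}Su+2v^{\mathrm T}\bigl(y+Y^{\mathrm T}HZu+\tfrac12Y^{\mathrm T}HYv\bigr).$$

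One then takes the bracket as a new variable $y'$ and checks that the change of variables is invertible. Finally, one shows that the form $2v^{\mathrm T}y'$ has inertia $(t,t,0)$ and applies Sylvester's law.

Lemma 3.2 needs only the case $v=0$ of this expansion, which is (3.1). The right inverse $Y$, the cross terms, the new variable and the inertia of $2v^{\mathrm T}y'$ all disappear. In their place stands one look at the equation $Kw=0$. No stronger prerequisite has been introduced, since Lemma 3.1 is the fact from which Sylvester's law is commonly deduced. What the count does not provide is an explicit congruence, and the theorems do not require one.

The count also covers dependent constraints. Suppose that $A$ has rank $\rho\le t$, so that $Z$ has $n-\rho$ columns. The subspace in (3.1) now has codimension $\rho$, which gives $k_\pm\le s_\pm+\rho$. The map $(Zu,y)\mapsto u$ from $\ker K$ to $\ker S$ has kernel $\{(0,y):A^{\mathrm T}y=0\}$, which gives $k_0\le s_0+t-\rho$. These bounds still add up to $n+t$. We recover the known formula (Chabrillac and Crouzeix, 1984)

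$$\operatorname{In}(K)=\operatorname{In}(S)+(\rho,\rho,t-\rho).$$

Finally, return to $A$ of full row rank. In case (iii) of Theorem 2.1 the objective is unbounded below along a feasible line; see Conn and Gould (1984) for the computation of such directions. Indeed, let $p$ be feasible.

- If $k_->t$, the span of the eigenvectors of $K$ with negative eigenvalues contains a nonzero $(v,y)$ satisfying the $t$ equations $Av=0$. Then $v^{\mathrm T}Hv<0$ by (3.1), so $f(p+\alpha v)\to-\infty$ as $\alpha\to\infty$.
- If (1.1) is inconsistent, some $(v,y)\in\ker K$ has $g^{\mathrm T}v+d^{\mathrm T}y\ne0$. Then $Av=0$ and $Hv=-A^{\mathrm T}y$, so $f(p+\alpha v)=f(p)+\alpha(g^{\mathrm T}v+d^{\mathrm T}y)$.
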